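# When More Unlabeled Data Hurt: Minimax Comparisons of PN, PU, and NU Learning under Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Niu et al. (2016a) compared learning from *positive* (P), *negative* (N) and *unlabeled* (U) data by means of upper bounds. When P and U data are pooled into one i.i.d. sample, their bound deteriorates once $n_{\rm u}$ exceeds $n_+/(2\pi)$, where $\pi$ is the class prior. We show that this deterioration can be removed for ordinary learners, but is unavoidable for *locally private* learners that must also hide the source of each record.

For every nontrivial function class satisfying a tie condition, the sample-size factor in their bounds is an asymptotic lower bound for all proper, sequentially interactive $\varepsilon$-private learners. If the losses span a finite-dimensional space, our lower bound is tight within a factor $1-\tanh(\varepsilon/2)$. Their ratios of pooled bounds then become exact ratios of minimax risks as $\varepsilon\to0$. For one-dimensional hyperplanes we find the exact asymptotic risk at every $\varepsilon$. There the best ratio $n_{\rm u}/n_+$ is always finite, and it equals $1/(2\pi)$ whenever $\varepsilon\le\ln3$.

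## 1. Introduction

If the class prior $\pi$ is known, a binary classifier can be trained from any two of P, N and U data (Elkan & Noto, 2008; du Plessis et al., 2014). Niu et al. (2016a) asked which pair is best under two sampling models. A *double-expectation* (DE) learner has two separate samples. A *single-expectation* (SE) learner has one i.i.d. sample of size $n$, in which each record carries an indicator of its source.

Their SE bounds are proportional to $\eta/\sqrt n$, where $\eta$ is the largest weight in the unbiased risk estimator. This leads to their second main result: the PU bound is smallest at $n_{\rm u}=n_+/(2\pi)$, and further U data make it worse. No lower bound was given, and the conference version (Niu et al., 2016b) treats only DE learners. It has therefore remained unclear whether this threshold describes any learning problem.

In this paper, we show that it depends on whether the learner sees the source indicator. In PU applications the indicator can be the most sensitive part of a record, for example a confirmed diagnosis. Under *local differential privacy* (Warner, 1965; Kasiviswanathan et al., 2011), surplus U records cannot be discarded, because they cannot be recognized.

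We prove the following.

- Without privacy, SE risk minimizers satisfy bounds in expectation of the DE form, which decrease with $n_{\rm u}$ (Theorem 3).
- With privacy, $\eta/\sqrt n$ times a constant is an asymptotic lower bound for every nontrivial class satisfying the tie condition (A) below. The constant is the same in PN, PU and NU learning. Under the finite-dimensionality condition (B), it is exact in the high-privacy limit (Theorem 1). The SE comparisons of Niu et al. then hold for minimax risks (Comparisons 1 and 2).
- For one-dimensional hyperplanes, the asymptotic minimax risk is explicit at every privacy level. Their threshold is exactly optimal for $\varepsilon\le\ln3$, and the optimal threshold grows like $e^{\varepsilon/2}$ as $\varepsilon\to\infty$ (Theorem 2).

We know of no earlier PU lower bound that increases with $n_{\rm u}$. The non-private lower bounds of Mansouri & Ben-David (2025) leave constants unspecified, whereas the present comparisons are decided by constants. Sakai et al. (2017) and Hirose et al. (2026) compare variances of particular risk estimators.

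Under local privacy, Edmonds et al. (2022) characterize non-interactive agnostic learning up to logarithmic factors. Rohde & Steinberger (2020) and Duchi & Ruan (2024) show that a total-variation modulus governs estimation up to constants, which suggests the order $\eta/\sqrt n$. Closest to our analysis, Steinberger (2024) proves local asymptotic mixed normality for interactive protocols and obtains the exact efficiency bound for a scalar parameter.

Selection from a general class has many parameters, and the useful queries depend on earlier answers. Our main tool reduces every sequentially interactive protocol on a finite alphabet to boundedly many Poisson observations. It combines the staircase channels of Kairouz et al. (2016) with exponential clocks in the spirit of Athreya & Karlin (1968). The limit is a batched Gaussian bandit, as in the non-private theory of Hirano & Porter (2023).

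Section 2 describes the settings, and Section 3 the estimators and assumptions. Section 4 states the two main results. Section 5 gives the technical details and comparisons, and Section 6 contains the proofs.

## 2. Problem Settings

Let $p_+$ and $p_-$ be arbitrary distributions on a Borel set $\mathcal X\subseteq\mathbb R^d$. Let $\pi\in(0,1)$ be known, and put

$$p=\pi p_++(1-\pi)p_-,\qquad \theta=\pi p_+-(1-\pi)p_-.$$

We write $\theta(f)=\int f\,d\theta$. Each setting has two *sources* $P_1,P_2$ with $\theta=a_1P_1-a_2P_2$:

| Setting | $P_1,\ P_2$ | $a_1,\ a_2$ | $n_1,\ n_2$ |
|---|---|---|---|
| PN | $p_+,\ p_-$ | $\pi,\ 1-\pi$ | $n_+,\ n_-$ |
| PU | $p_+,\ p$ | $2\pi,\ 1$ | $n_+,\ n_{\rm u}$ |
| NU | $p,\ p_-$ | $1,\ 2(1-\pi)$ | $n_{\rm u},\ n_-$ |

For $z\in\{1,2\}$, let $e_1=+1$, $e_2=-1$, and

$$n=n_1+n_2,\quad \tau_z=\frac{n_z}{n},\quad w_z=\frac{a_z}{\tau_z},\quad \eta=\max\{w_1,w_2\},\quad \sigma^2=\frac{a_1^2}{n_1}+\frac{a_2^2}{n_2}.$$

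In the three settings, $\eta$ is the quantity $\eta_{\rm pn}$, $\eta_{\rm pu}$ or $\eta_{\rm nu}$ of Niu et al. (2016a).

In the *SE model*, $n$ users hold i.i.d. records $(x,z)$ with law $q(dx,z)=\tau_zP_z(dx)$. Here $n_z$ is an expected count, and $\tau_z\in(0,1)$ is known. A *private learner* visits each user once. Using earlier messages and its own randomness, it chooses a channel $Q$ satisfying

$$Q(\cdot\mid x,z)\le e^{\varepsilon}Q(\cdot\mid x',z')\quad\text{for all }(x,z),(x',z'),$$

and the user sends one message through $Q$. This is the sequentially interactive model of Duchi et al. (2018).

In the *DE model*, exactly $n_z$ users hold independent draws from $P_z$. Sources are public, the learner chooses the source of the next user, and only $x$ is protected.

Throughout, $\kappa=\tanh(\varepsilon/2)$, so that $(1+\kappa)/(1-\kappa)=e^\varepsilon$. All rules and suprema are assumed measurable.

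## 3. Unbiased Estimators to the Risk

### 3.1. Without privacy

Let the loss $\ell$ take values in $[0,1]$ and satisfy the symmetric condition $\ell(t,+1)+\ell(t,-1)=1$. Examples are the zero-one loss and the scaled ramp loss $\max\{0,\min\{1,(1-ty)/2\}\}$.

With $u_g(x)=\ell(g(x),-1)$, the risk is $R(g)=\pi-\theta(u_g)$. The estimation error of $g$ in a class $\mathcal G$ is therefore

$$r(\theta,g)=\sup_{g'\in\mathcal G}\theta(u_{g'})-\theta(u_g).$$

We use this notation for any signed measure. The SE risk minimizer of Niu et al. maximizes the unbiased estimator

$$\hat\theta(u_g)=\frac1n\sum_{i=1}^ne_{z_i}w_{z_i}u_g(x_i).$$

### 3.2. With privacy

Let $f:\mathcal X\to[-1,1]$. In the SE model, a user may send a bit $B\in\{\pm1\}$ with

$$\mathbb E[B\mid x,z]=\kappa\,e_z\frac{w_z}{\eta}f(x),\qquad\text{so that}\qquad \mathbb E B=\frac{\kappa}{\eta}\theta(f).\tag{1}$$

This is private because the conditional mean lies in $[-\kappa,\kappa]$. In the DE model, a user may send a bit with mean $\kappa f(x)$. In either model, linear averaging estimates $\theta(f)$ without bias and with variance at most $1/T$, where

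$$T=\kappa^2n/\eta^2\quad\text{(SE)},\qquad T=\kappa^2/\sigma^2\quad\text{(DE)}.\tag{2}$$

We compare the settings by the *minimax risk*

$$M=\inf_{\hat g}\ \sup_{p_+,p_-}\ \mathbb E\,r(\theta,\hat g).$$

The infimum is over all private learners with output in $\mathcal G$, whether or not they use (1).

### 3.3. On the function class

Call $\mathcal G$ *nontrivial* if some difference $u_g-u_{g'}$ is not constant. We use two conditions.

**(A) Ties.** For every finite $S\subseteq\mathcal X$ there are finitely supported $p_+^\circ,p_-^\circ$, both positive on $S$, under which all $g\in\mathcal G$ have the same risk.

This holds for every class when $\pi=1/2$: take $p_+^\circ=p_-^\circ$. It holds for every $\pi$ if all $g$ agree at some point $x_0$, as homogeneous hyperplanes do at the origin. In that case, let $\pi p_+^\circ$ and $(1-\pi)p_-^\circ$ put the same small masses on $S$ and the rest on $x_0$.

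**(B) Finite dimension.** The functions $u_g$ span a finite-dimensional space.

This covers finite classes and all classes on a finite domain. With the scaled ramp loss, it also covers hyperplanes in a finite-dimensional feature space with $|g|\le1$. Our lower bound does not use (B).

## 4. Main Results

**Theorem 1 (Main result 1).** *Fix $\pi$ and assume (A). There is a constant $c(\mathcal G)\in[0,\infty]$, depending only on the functions $u_g$ and positive if $\mathcal G$ is nontrivial, with the following property. In each of the three settings and both models, along any sequence of sample sizes and privacy levels with $T\to\infty$ and $\kappa\to\kappa_0\in[0,1)$,*

$$\liminf\sqrt T\,M\ \ge\ (1-\kappa_0)\,c(\mathcal G).$$

*If (B) also holds, then $c(\mathcal G)<\infty$ and*

$$\limsup\sqrt T\,M\ \le\ c(\mathcal G).$$

For a nontrivial class satisfying (A) and (B), letting $\varepsilon\to0$ and $T\to\infty$ gives

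$$M^{\rm SE}\sim\frac{c(\mathcal G)}{\kappa}\cdot\frac{\eta}{\sqrt n},\qquad M^{\rm DE}\sim\frac{c(\mathcal G)}{\kappa}\cdot\sigma.\tag{3}$$

The proportions $\tau_z$ may vary along the sequence, so $n_{\rm u}/n_+\to\infty$ is allowed.

For the second result, define for $y\in\mathbb R^2$

$$D(y)=\sum_z\frac{y_z^2}{1-\kappa\bar\tau_z},\qquad b_z=\max\Big\{\frac1{1-\kappa^2\bar\tau_z^2},\ \frac{2}{(3-\kappa)(1-\kappa\bar\tau_z)}\Big\},$$

where $\bar\tau_z=1-\tau_z$. Then let

$$J(y)=\max\Big\{(|y_1|+|y_2|)^2,\ b_1y_1^2,\ b_2y_2^2,\ \frac{D(y)}{2-\kappa}\Big\},\qquad V=\max_{y\ne0}\frac{(w\cdot y)^2}{\kappa^2J(y)}.\tag{4}$$

Let $c_*=\max_{t>0}t\,\Phi(-t)\approx0.17$, where $\Phi$ is the standard normal distribution function. This constant also appears in the non-private bounds of Kontorovich & Pinelis (2019).

**Theorem 2 (Main result 2).** *Let $\mathcal X=[-1,1]$ and $\mathcal G=\{x\mapsto\beta x:|\beta|\le1\}$, with the scaled ramp loss. In each SE setting, for fixed $\pi$, $\tau_1$ and $\varepsilon\in(0,\infty)$,*

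$$\lim_{n\to\infty}\sqrt n\,M=c_*\sqrt V.$$

*In PU learning, regard $H=\lim\sqrt{n_+}\,M$ as a function of $n_{\rm u}/n_+$. Then:*

1. *For every $\varepsilon$, $H\to\infty$ as $n_{\rm u}/n_+\to\infty$, and $H$ attains its minimum.*
2. *For $\varepsilon\le\ln3$, the unique minimizer is $n_{\rm u}/n_+=1/(2\pi)$, and the minimum is $c_*\sqrt{2\pi(1+2\pi)}/\kappa$.*
3. *As $\varepsilon\to\infty$, every minimizer satisfies $n_{\rm u}/n_+\sim e^{\varepsilon/2}/(2\sqrt2\,\pi)$.*

*The same holds in NU learning, with $1-\pi$ and $n_-$ in place of $\pi$ and $n_+$.*

To cancel the complexity terms in their comparisons, Niu et al. used one Rademacher bound for all marginals. In Theorem 1, the common constant is part of the conclusion and belongs to the minimax risks themselves. Theorem 2 shows that their threshold can be exact even at moderate privacy, since $\ln3\approx1.1$.

The results suggest a rule for collecting data. If the source of a record may be disclosed, U data can be added freely. If it must be hidden at high privacy, the pool should be balanced so that $w_1=w_2$.

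## 5. Technical Details: Theoretical Comparisons based on Minimax Risks

### 5.1. Learning without privacy

**Theorem 3.** *Suppose $\ell$ is $L_\ell$-Lipschitz in its first argument. Suppose the Rademacher complexity of $\mathcal G$ for $k$ draws from either source is at most $C_{\mathcal G}/\sqrt k$, for every $k$. Then the non-private SE risk minimizer satisfies*

$$\mathbb E\,r(\theta,\hat g)\le2L_\ell C_{\mathcal G}\big(a_1/\sqrt{n_1}+a_2/\sqrt{n_2}\big).$$

For PU learning, the factor is $2\pi/\sqrt{n_+}+1/\sqrt{n_{\rm u}}$. Hence no lower bound of order $\eta/\sqrt n$ can hold as $n_{\rm u}/n_+\to\infty$ unless the learner is restricted.

### 5.2. Learning with privacy

The constant $c(\mathcal G)$ is the value of a game. Fix a finite $S\subseteq\mathcal X$, and let $h$ be an unknown signed measure on $S$ with total mass zero. In each of $m$ rounds, a randomized player adaptively chooses $f\in\{\pm1\}^S$ and observes a fresh draw from $\mathcal N(h(f),m)$. The player then outputs $\hat g\in\mathcal G$. Define

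$$\Gamma_m(S,\rho)=\inf_{\rm player}\ \sup_{\|h\|_1\le\rho}\mathbb E\,r(h,\hat g),\qquad c(\mathcal G)=\sup_S\ \inf_m\ \sup_\rho\ \Gamma_m(S,\rho).\tag{5}$$

Three lemmas connect private learners with this game. The first is the staircase decomposition of Kairouz et al. (2016), in the form we need.

**Lemma 4.** *Every $\varepsilon$-private channel on a finite set $\Omega$ is a post-processing of a channel that outputs a pattern $\varphi\in\{\pm1\}^\Omega$ with probability $\mu(\varphi)(1+\kappa\varphi(\omega))$ on input $\omega$. The weights $\mu\ge0$ satisfy*

$$\sum_\varphi\mu(\varphi)(1+\kappa\varphi(\omega))=1\quad\text{for all }\omega,\qquad\text{and hence}\qquad\sum_\varphi\mu(\varphi)\le\frac1{1-\kappa}.\tag{6}$$

The second replaces all the users by a number of observations that does not grow with the sample size.

**Lemma 5.** *Consider one or two public groups of users. Group $k$ has $N_k$ users with independent records drawn from $q_k$ on a finite set $\Omega$. Let $\zeta_k>0$ sum to one, let $\delta>0$ and $m_0\in\mathbb N$, and put*

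$$t_k=\frac{(1+\delta)N_k}{(1-\kappa)\zeta_km_0},\qquad\lambda_{k,\varphi}=1+\kappa q_k(\varphi),\qquad m=m_0+2^{|\Omega|+1}.$$

*Every private learner can be simulated, without knowledge of the $q_k$, from at most $m$ adaptive requests $(k,\varphi)$, each answered by a fresh Poisson variable with mean $t_k\lambda_{k,\varphi}$. The total variation error is at most $\sum_k1/(\delta^2N_k)$.*

The third reduces the domain to a finite set while preserving estimation errors up to a known factor.

**Lemma 6.** *Assume (A) and (B), and let $\delta\in(0,1)$. There are a finite set $S$, a Markov kernel $K$ from $\mathcal X$ to $S$, and a signed measure $\chi$ on $S$ with the following property. For all $(p_+,p_-)$, the measure $h=\theta K-\chi$ has mass zero, $\|h\|_1\le2$, and $r(h,g)=(1-\delta)\,r(\theta,g)$ for all $g\in\mathcal G$.*

### 5.3. Comparisons

In this subsection, $\mathcal G$ is nontrivial and satisfies (A) and (B). Risks are compared at a common privacy level, in the limit (3). For fixed $\varepsilon$, the same ratios hold asymptotically up to a factor in $[1-\kappa,1/(1-\kappa)]$.

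**Comparison 1.** In the SE model,

$$\frac{M_{\rm pu}}{M_{\rm pn}}\sim\frac{\eta_{\rm pu}/\sqrt{n_++n_{\rm u}}}{\eta_{\rm pn}/\sqrt{n_++n_-}},\qquad\frac{M_{\rm nu}}{M_{\rm pn}}\sim\frac{\eta_{\rm nu}/\sqrt{n_-+n_{\rm u}}}{\eta_{\rm pn}/\sqrt{n_++n_-}}.$$

The right-hand sides are the ratios of bounds that Niu et al. (2016a) call $\alpha_{4,2}$ and $\alpha_{6,2}$. Their Comparisons 4 and 7 therefore hold for minimax risks, with the same numerical values. □

**Comparison 2.** In PU learning,

$$\eta^2/n=(n_++n_{\rm u})\max\{2\pi/n_+,\,1/n_{\rm u}\}^2.$$

This decreases until $n_{\rm u}=n_+/(2\pi)$, where it equals $2\pi(1+2\pi)/n_+$, and then increases linearly. NU learning is symmetric.

Put $\tau_{\rm pn}=n_+/(n_++n_-)$. In the SE model, PN learning has a strictly smaller limiting risk than both competitors at their best $n_{\rm u}$ exactly when

$$\eta_{\rm pn}^2<\min\Big\{\frac{2\pi(1+2\pi)}{\tau_{\rm pn}},\ \frac{2(1-\pi)(3-2\pi)}{1-\tau_{\rm pn}}\Big\}.$$

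For $\pi=1/2$, this says $\min\{\tau_{\rm pn},1-\tau_{\rm pn}\}>(\sqrt{33}-1)/16\approx0.297$. The sufficient interval in their Theorem 2 is $[1/3,2/3]$. □

**Comparison 3.** We have $\sigma^2=\sum_z\tau_zw_z^2/n\le\eta^2/n$, with equality only if $w_1=w_2$. Hiding the source is thus asymptotically free exactly at the balanced proportion. This is $\tau_{\rm pn}=\pi$ in PN learning, and it is the threshold of Comparison 2 in PU and NU learning. □

### 5.4. On consistency and individual distributions

**Corollary 7.** *Fix $\varepsilon$, and let $\mathcal G$ be nontrivial and satisfy (A) and (B). In SE PU learning, $M\to0$ if and only if $n_{\rm u}=o(n_+^2)$ and $n_+=o(n_{\rm u}^2)$.*

Too many U records can thus destroy consistency. The comparisons also hold near individual distributions, without assuming (A).

**Corollary 8.** *Let $\mathcal X$ and $\mathcal G$ be finite. Let $p_+^\circ,p_-^\circ$ have full support, and let $\mathcal G^\circ$ be the set of risk minimizers under this pair. If the supremum defining $M$ is restricted to a sufficiently small fixed neighborhood of the pair, both bounds of Theorem 1 hold with constant $c(\mathcal G^\circ)$.*

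## 6. Proofs

We use one standard consequence of the local limit theorem and Scheffé's lemma.

**(P)** If $N$ is Poisson with mean $\Lambda$, and $U$ is independent and uniform on $[-\frac12,\frac12]$, then the total variation distance between $N+U$ and $\mathcal N(\Lambda,\Lambda)$ tends to zero as $\Lambda\to\infty$.

**Proof of Theorem 3.** Since $\hat g$ maximizes an unbiased estimator,

$$\mathbb E\,r(\theta,\hat g)\le\mathbb E\sup_g(\hat\theta-\theta)(u_g).$$

Symmetrize, condition on the source indicators, and split the supremum by source. If $N_z$ records have source $z$, the contraction lemma (Mohri et al., 2012) bounds the result by $(2/n)\sum_zw_zL_\ell C_{\mathcal G}\,\mathbb E\sqrt{N_z}$. Finally, $\mathbb E\sqrt{N_z}\le\sqrt{n_z}$ and $w_z/n=a_z/n_z$. □

**Proof of Lemma 4.** Let $Q(o\mid\omega)$ be message densities with respect to a common measure. Let $\bar Q(o)$ be the midpoint of their maximum and minimum over $\omega$. Privacy gives, almost everywhere,

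$$Q(o\mid\omega)=\bar Q(o)(1+\kappa v_o(\omega)),\qquad v_o\in[-1,1]^\Omega.$$

Let $\nu_o$ be the product distribution on $\{\pm1\}^\Omega$ with mean $v_o$. Then

$$Q(o\mid\omega)=\sum_\varphi\bar Q(o)\nu_o(\varphi)(1+\kappa\varphi(\omega)).$$

Set $\mu(\varphi)=\int\bar Q(o)\nu_o(\varphi)\,do$. Given $\varphi$, draw $o$ with density $\bar Q(o)\nu_o(\varphi)/\mu(\varphi)$. This reproduces $Q$, and integration over $o$ gives (6). □

**Proof of Lemma 5.** For each $(k,\varphi)$, take an independent Poisson process of rate $\lambda_{k,\varphi}$, which we call a clock.

Suppose the learner addresses a user of group $k$ through a channel with weights $\mu$. Run each clock $(k,\varphi)$ at speed $\mu(\varphi)$, starting from where it last stopped. Stop all clocks at the first arrival, and return the pattern of the clock that rang, post-processed as in Lemma 4.

Averaging (6) over $q_k$ shows that the total rate $\sum_\varphi\mu(\varphi)\lambda_{k,\varphi}$ equals one. By memorylessness, conditionally on the past, the pattern has law $\mu(\varphi)\lambda_{k,\varphi}$ and the duration of the race is standard exponential. The transcript therefore has exactly the correct law.

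By Chebyshev's inequality, the races of group $k$ last at most $(1+\delta)N_k$ in total, except with probability at most $1/(\delta^2N_k)$. By (6), the clocks of that group then advance by at most

$$(1+\delta)N_k/(1-\kappa)=\zeta_km_0t_k$$

in total.

Now cut each clock of group $k$ into blocks of length $t_k$. When a clock enters a new block, request the number of arrivals in that block, and place them independently and uniformly. This generates the clocks without knowledge of their rates.

A clock that has advanced by $t$ has entered at most $t/t_k+1$ blocks. There are at most $2^{|\Omega|+1}$ clocks, so outside the exceptional events at most $m$ requests are made. If more are needed, stop and output an arbitrary function. □

**Proof of Lemma 6.** Let $\psi$ be a vector of functions $u_g$ that form a basis of their span, and let $C=\operatorname{conv}\psi(\mathcal X)$. Choose a finitely supported distribution $\nu$ with $\nu(\psi)$ in the relative interior of $C$.

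The set $(1-\delta)\overline C+\delta\nu(\psi)$ is a compact subset of that relative interior. Each of its points has a relative neighborhood inside the convex hull of finitely many points of $\psi(\mathcal X)$. By compactness, the set lies in $\operatorname{conv}\psi(S)$ for some finite $S$. Triangulating this polytope gives a measurable kernel $K$ with

$$K\psi(x)=(1-\delta)\psi(x)+\delta\nu(\psi).$$

Let $\theta^\circ$ come from any pair in (A). Enlarge $S$ to contain the supports of $\nu$ and $\theta^\circ$, and put

$$\chi=\delta(2\pi-1)\nu+(1-\delta)\theta^\circ.$$

Both $\theta K$ and $\chi$ have mass $2\pi-1$ and $\ell_1$-norm at most one. Moreover, $h(u_g)=(1-\delta)(\theta(u_g)-\theta^\circ(u_g))$, and $\theta^\circ(u_g)$ does not depend on $g$. □

**Proof of Theorem 1.** Note that $T\to\infty$ forces $n_1,n_2\to\infty$, since $T\le\kappa^2/\sigma^2\le n_z/a_z^2$.

*Lower bound: the hard distributions.* Fix a finite $S$. Take a pair from (A), with sources $P_z^\circ$, signed measure $\theta^\circ$, and joint support $S'\supseteq S$. Let $\Omega=S'\times\{1,2\}$ in the SE model and $\Omega=S'$ in the DE model.

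Fix $0<\gamma<1-\kappa_0$. Choose $\delta$ small and $m_0$ large so that the number $m$ of Lemma 5 eventually satisfies

$$\gamma^2m\le(1-\kappa)^2m_0/(1+\delta).\tag{7}$$

Only now fix $\rho$. Let $h$ be supported on $S$, with mass zero and $\|h\|_1\le\gamma\rho$.

- In the SE model, pick $z$ with $w_z=\eta$. Set $P_z=P_z^\circ+e_zh/(a_z\sqrt T)$, and leave the other source unchanged. Apply Lemma 5 with one group, of size $n$ and weight one.
- In the DE model, put $\zeta_z=a_z^2/(n_z\sigma^2)$. Set $P_z=P_z^\circ+e_z\zeta_zh/(a_z\sqrt T)$ for both $z$. Apply Lemma 5 with two groups, of sizes $n_z$ and weights $\zeta_z$.

In each setting, $(p_+,p_-)$ is a fixed invertible linear function of $(P_1,P_2)$. The perturbations of $p_\pm^\circ$ have mass zero, are supported on $S$, and tend to zero uniformly in $h$. They therefore define valid distributions eventually.

In both models $\theta=\theta^\circ+h/\sqrt T$, so (A) gives

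$$r(h,g)=\sqrt T\,r(\theta,g).\tag{8}$$

Substituting (2), in both models we also get

$$\lambda_{k,\varphi}=\lambda^\circ_{k,\varphi}+\sqrt{\zeta_k/N_k}\;h(f).$$

Here $\lambda^\circ_{k,\varphi}\ge1-\kappa$ is the known rate at $h=0$. The function $f\in\{\pm1\}^S$ is the restriction of $e_z\varphi(\cdot,z)$ in the SE model, and of $e_k\varphi$ in the DE model.

*Lower bound: the simulation.* Let $N$ be the answer to a request $(k,\varphi)$. The standardized count $\sqrt{N_k/\zeta_k}\,(N/t_k-\lambda^\circ_{k,\varphi})$ has mean $h(f)$. Its variance is $(1+o(1))v$, where

$$v=(1-\kappa)m_0\lambda^\circ_{k,\varphi}/(1+\delta)\ge\gamma^2m$$

by (7).

Consider the game with parameter $h/\gamma$. The player queries $f$, multiplies the observation by $\gamma$, and adds independent $\mathcal N(0,v-\gamma^2m)$ noise. The result has law $\mathcal N(h(f),v)$. The player then undoes the standardization and rounds to the nearest nonnegative integer. Since $t_k\to\infty$, (P) shows that this reproduces $N$ up to $o(1)$ in total variation, uniformly in $h$ and $(k,\varphi)$.

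There are at most $m$ requests, and $m$ is fixed. By Lemma 5, the player can reproduce the output of any private learner up to $o(1)$ in total variation. The loss in the game is at most $\rho$, so (8) yields

$$\Gamma_m(S,\rho)\le\gamma^{-1}\liminf\sqrt T\,M.$$

As $m$ does not depend on $\rho$, we may take the supremum over $\rho$. Letting $\gamma\uparrow1-\kappa_0$ and taking the supremum over $S$ proves the lower bound.

*Positivity.* Suppose $u_g-u_{g'}$ takes different values at $x$ and $x'$. Let $h$ put mass $1/4$ on $x$ and $-1/4$ on $x'$. Then $|h(f)|\le1/2$ for every query. The game transcripts under $h$ and $-h$ thus have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality.

Every output satisfies $r(h,\hat g)+r(-h,\hat g)\ge|h(u_g-u_{g'})|$. Hence $c(\mathcal G)\ge|h(u_g-u_{g'})|/4>0$.

*Upper bound: a pilot estimate.* Assume (B) and fix $\delta\in(0,1/4)$. Reserve a fraction $\delta$ of each group, and use the bits of Section 3.2 to estimate $\theta(\psi)$, for a basis $\psi$ as in Lemma 6.

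The functions $u_g$ are uniformly bounded, so their coordinates in this basis are bounded. The plug-in estimate $\hat r(g)$ of $r(\theta,g)$ therefore satisfies

$$\mathbb EZ^2\le C_\delta,\qquad Z=\sqrt T\sup_g|\hat r(g)-r(\theta,g)|,$$

where $C_\delta$ depends only on $\delta$ and $\mathcal G$. Choose $\bar g$ with $\sqrt T\,\hat r(\bar g)\le1$. Its expected error is $O(1/\sqrt T)$, so the lower bound already shows $c(\mathcal G)<\infty$.

*Upper bound: playing the game.* Take $S,K,\chi,h$ from Lemma 6. Choose $m$ with $\sup_\rho\Gamma_m(S,\rho)\le c(\mathcal G)+\delta$. Choose a player within $\delta$ of optimal for $\rho=2\sqrt T$, and put $T'=(1-2\delta)T$.

In the SE model, answer a query $f$ as follows. Draw a Poisson number of fresh users with mean $j=(1-2\delta)n/m$, and ask each for the bit (1) of the function $Kf$. The numbers of answers $+1$ and $-1$ are independent Poisson variables. Their means are at least $j(1-\kappa)/2$, have sum $j$, and have difference $j\kappa\,\theta(Kf)/\eta$.

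Smooth both counts as in (P), subtract them, and multiply by $\eta/(\kappa j)$. Up to $o(1)$ in total variation, the result has law

$$\mathcal N(\theta(Kf),\,m/T').$$

In the DE model, do the same in each group, with $j_z=(1-2\delta)n_z/m$ and bits of mean $\kappa Kf(x)$. Combining the two differences with coefficients $e_za_z/(\kappa j_z)$ gives the same law.

Subtracting $\chi(f)$ and multiplying by $\sqrt{T'}$ gives an observation of the game with parameter $\sqrt{T'}h$. The probability of running out of users is $o(1)$, and in that event we output an arbitrary function.

Thus, uniformly over distributions, the resulting output $\tilde g$ can be coupled with the output $g^\dagger$ of the exact game so that $\Pr(\tilde g\ne g^\dagger)=o(1)$. By Lemma 6,

$$\sqrt T\,\mathbb E\,r(\theta,g^\dagger)\le\frac{c(\mathcal G)+2\delta}{(1-\delta)\sqrt{1-2\delta}}.\tag{9}$$

*Upper bound: controlling failures.* Fix $A\ge3$. Output $\hat g=\tilde g$ if $\sqrt T\,\hat r(\tilde g)\le A$, and $\hat g=\bar g$ otherwise.

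In all cases $\sqrt T\,r(\theta,\hat g)\le A+Z$. If a switch occurs, then $\sqrt T\,r(\theta,\bar g)\le1+Z$ and $\sqrt T\,r(\theta,\tilde g)>A-Z$. A switch can therefore increase the error only if $Z>(A-1)/2$. It follows that

$$\sqrt T\,\mathbb E\,r(\theta,\hat g)\le\sqrt T\,\mathbb E\,r(\theta,g^\dagger)+\mathbb E\big[(1+Z)1_{Z>(A-1)/2}\big]+\mathbb E\big[(A+Z)1_{\tilde g\ne g^\dagger}\big].$$

The second term is at most $4C_\delta/(A-1)$. The third is $o(1)$ by the Cauchy–Schwarz inequality. Apply (9), take the limit superior, let $A\to\infty$, and then let $\delta\to0$. □

**Proof of Corollary 7.** The two growth conditions together are equivalent to $T\to\infty$, so Theorem 1 gives sufficiency.

Conversely, suppose $M\to0$ along a subsequence on which $T$ is bounded. Enlarge $n$, keeping $\tau_1$ unchanged, so that the new $T$ tends to infinity slowly enough that its square root times the old $M$ tends to zero. Extra users can be ignored, so the new minimax risk is at most the old one. This contradicts the lower bound of Theorem 1. □

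**Proof of Corollary 8.** In a small neighborhood of the pair, every element of $\mathcal G^\circ$ has smaller risk than every element outside it. The problem is then unchanged if $\mathcal G$ is replaced by $\mathcal G^\circ$. This class satisfies (B), and it satisfies (A) with the given pair. The upper bound follows at once. The proof of the lower bound uses only distributions converging to that pair. □

**Proof of Theorem 2.** Put $\Delta=\int x\,d\theta$. Since $u_g(x)=(1+\beta x)/2$, the estimation error is $(|\Delta|-\beta\Delta)/2$.

Let each user draw $s\in\{\pm1\}$ with conditional mean $e_zx$. Then $(s,z)$ has probability $(\tau_z+sy_z)/2$, where $y_z=e_z\tau_z\int x\,dP_z$, and $\Delta=w\cdot y$. For distributions supported on $\{\pm1\}$, the pair $(s,z)$ determines the record.

*Step 1: the largest Fisher information.* Write a pattern as $\varphi(s,z)=c_z+d_zs$, where $(c_z,d_z)\in\{(\pm1,0),(0,\pm1)\}$. Its probability is $\mu(\varphi)(1+\kappa\,\tau\cdot c+\kappa\,d\cdot y)$. The Fisher information matrix at $y=0$ is

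$$F_\mu=\kappa^2\sum_\varphi\mu(\varphi)\frac{dd^\top}{1+\kappa\,\tau\cdot c}.$$

The constraints (6) say that $\sum\mu\,(1+\kappa c_z)=1$ and $\sum\mu\,d_z=0$ for $z=1,2$. Symmetrizing $\mu$ under $d\mapsto-d$ enforces the second pair of constraints and changes neither $F_\mu$ nor the first pair. We may therefore maximize $y^\top F_\mu y$ over the polytope defined by the first pair alone.

These two equations imply $\sum\mu\,(c_1-c_2)=0$. A vertex is thus supported either on one pattern with $c_1=c_2$, or on two patterns for which $c_1-c_2$ has opposite signs.

For the first kind, the largest value of $y^\top F_\mu y/\kappa^2$ is $(|y_1|+|y_2|)^2$, attained at $c=(0,0)$. For the second kind, put $A_\pm=y_1^2/(1\pm\kappa\tau_2)$ and $B_\pm=y_2^2/(1\pm\kappa\tau_1)$. Solving for the two weights gives the following values, indexed by the two vectors $c$:

| | $(0,1)$ | $(-1,0)$ | $(-1,1)$ |
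|---|---|---|---|
| $(0,-1)$ | $(A_-+A_+)/2$ | $(A_-+B_-)/(2-\kappa)$ | $2A_-/(3-\kappa)$ |
| $(1,0)$ | $(A_++B_+)/(2+\kappa)$ | $(B_-+B_+)/2$ | $2B_+/(3+\kappa)$ |
| $(1,-1)$ | $2A_+/(3+\kappa)$ | $2B_-/(3-\kappa)$ | $0$ |

The entries with denominator $2+\kappa$ or $3+\kappa$ are dominated by other entries. Comparing with (4),

$$\max_\mu\,y^\top F_\mu y=\kappa^2J(y).\tag{10}$$

*Step 2: upper bound.* By homogeneity and (10),

$$V=\sup_y\min_\mu\,\{2w\cdot y-y^\top F_\mu y\}.$$

The objective is continuous, concave in $y$, and affine in $\mu$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) gives a symmetric $\mu$ for which the supremum over $y$ equals $V$. Hence $w=F_\mu v$ for some $v$, and $v^\top F_\mu v=V$.

Use this channel for every user, and assign to a pattern the score

$$\Psi=\frac{\kappa\,d\cdot v}{1+\kappa\,\tau\cdot c}.$$

This score is bounded. By the symmetry of $\mu$, under every distribution,

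$$\mathbb E\Psi=v^\top F_\mu y=\Delta,\qquad\mathbb E\Psi^2=V.$$

Let $\beta$ be the sign of the average score, and fix $A>0$. If $|\Delta|\le A/\sqrt n$, the Berry–Esseen theorem bounds $\sqrt n$ times the expected error by $c_*\sqrt V+o(1)$, uniformly. If $|\Delta|>A/\sqrt n$, Chebyshev's inequality bounds it by $V/A$. Taking $A$ large proves the upper bound.

*Step 3: lower bound.* Choose $y^*$ with $\kappa^2J(y^*)=1$ and $w\cdot y^*=\sqrt V$. Fix $t>0$, and consider the distributions on $\{\pm1\}$ with $y=\pm ty^*/\sqrt n$. For large $n$ they are valid perturbations of the pair in which $p_+$ and $p_-$ are uniform.

By Lemma 4, we may let the learner observe the patterns. The likelihood ratio of the $i$th pattern against $y=0$ is $1\pm t\xi_i/\sqrt n$, where

$$\xi_i=\frac{\kappa\,d\cdot y^*}{1+\kappa\,\tau\cdot c}.$$

Under $y=0$, these are uniformly bounded martingale differences. By (10), their conditional variances satisfy $v_i\le1$.

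At step $i$, give the learner an additional, conditionally independent observation $\xi_i'=\pm\sqrt{1-v_i}$. Let it be symmetric under $y=0$, and let it have likelihood ratio $1\pm t\xi_i'/\sqrt n$ under the two alternatives. This can only help the learner.

Under $y=0$, the sums $\xi_i+\xi_i'$ are bounded martingale differences with conditional variance one. The martingale central limit theorem gives $n^{-1/2}\sum_i(\xi_i+\xi_i')\Rightarrow Z\sim\mathcal N(0,1)$. Also, $n^{-1}\sum_i(\xi_i^2+\xi_i'^2)\to1$ in probability. By Taylor expansion, the full likelihood ratios $L_\pm$ converge jointly in distribution to $e^{\pm tZ-t^2/2}$.

For every output, the errors under the two alternatives sum to $t\sqrt{V/n}$. The average expected error is therefore at least $\frac12t\sqrt{V/n}\;\mathbb E_0\min\{L_+,L_-\}$. Fatou's lemma gives

$$\liminf\sqrt n\,M\ge\tfrac12t\sqrt V\;\mathbb E\,e^{-t|Z|-t^2/2}=t\,\Phi(-t)\sqrt V.$$

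Maximizing over $t$ completes the proof of the limit.

*Step 4: claims 1 and 3.* In PU learning, write $a=2\pi\in(0,2)$, and from now on let $\tau$ denote the scalar $\tau_1$. Then $H=c_*\sqrt{\tau V}$.

Since $\sum_z(1-\kappa\bar\tau_z)=2-\kappa$, the Cauchy–Schwarz inequality gives $(|y_1|+|y_2|)^2\le(2-\kappa)D(y)$. Also $b_zy_z^2\le D(y)$. Hence $D/(2-\kappa)\le J\le(2-\kappa)D$. It follows that $\kappa^2\tau V$ is within a factor $2-\kappa$ of

$$W(\tau)=\tau\sum_zw_z^2(1-\kappa\bar\tau_z)=\kappa\Big(a^2+\frac{\tau}{1-\tau}\Big)+(1-\kappa)\Big(\frac{a^2}{\tau}+\frac{\tau}{(1-\tau)^2}\Big).$$

This diverges at both ends of $(0,1)$, and $H$ is continuous. Claim 1 follows.

Let $\delta=1-\kappa=2/(e^\varepsilon+1)\to0$. We have

$$W(a\sqrt\delta)=a^2+2a\sqrt\delta+O(\delta),\qquad W(\tau)\ge\kappa a^2+\tau+a^2\delta/\tau.$$

Since $2-\kappa=1+\delta$, every minimizer of $H$ satisfies $\tau+a^2\delta/\tau\le2a\sqrt\delta+O(\delta)$. This forces $\tau\sim a\sqrt\delta$. Claim 3 follows from $n_{\rm u}/n_+=(1-\tau)/\tau$.

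*Step 5: claim 2.* Here $\kappa\le1/2$, so $b_1,b_2\le8/5$. At $\tau^*=a/(1+a)$ we have $w_1=w_2=1+a$. As $J(y)\ge(|y_1|+|y_2|)^2$, this gives $\kappa^2\tau^*V\le a(1+a)$.

For a lower bound at general $\tau$, take $y=(1+2a,\,1)/(2+2a)$. Then $y_1+y_2=1$ and $1/2<y_1<5/6$. Consequently,

$$b_2y_2^2\le\frac25,\qquad\frac{D(y)}{2-\kappa}\le\frac43(y_1^2+y_2^2)\le\frac{26}{27}.$$

If $a\le1$, then $y_1\le3/4$ and $b_1y_1^2\le9/10$. If $\tau\ge1/9$, then $b_1\le36/25$ and $b_1y_1^2\le1$. In either case $J(y)=1$, and so

$$\kappa\sqrt{\tau V}\ge\frac{ay_1}{\sqrt\tau}+\frac{y_2\sqrt\tau}{1-\tau}.$$

The right-hand side is a positive combination of powers of $\tau$, so it is strictly convex in $\ln\tau$. At $\tau^*$ it equals $\sqrt{a(1+a)}$, and its derivative in $\ln\tau$ there is

$$\sqrt{a(1+a)}\,\big(-y_1/2+(1/2+a)y_2\big)=0.$$

In these cases, which include $\tau=\tau^*$, we conclude that $\kappa^2\tau V\ge a(1+a)$, with equality exactly at $\tau^*$.

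In the remaining case, $a>1$ and $\tau<1/9$. Taking $y=(1,0)$ gives $J(y)\le8/5$, and hence

$$\kappa^2\tau V\ge\frac{5a^2}{8\tau}>\frac{45a^2}{8}>a(1+a).$$

Thus $\tau^*$ is the unique minimizer, and it corresponds to $n_{\rm u}/n_+=1/a$. For NU learning, exchange the two sources and put $a=2(1-\pi)$. □

## 7. Conclusions

We have studied how far the SE bounds of Niu et al. (2016a) can be improved. Without privacy, their growth in $n_{\rm u}$ can be removed. With a locally private source indicator, their dependence on the class prior and the sample sizes is exact in the high-privacy limit, for every nontrivial class satisfying (A) and (B). For one-dimensional hyperplanes, their threshold remains exactly optimal up to $\varepsilon=\ln3$.

Our private results are asymptotic for a fixed class, and they concern proper learners that contact each user once. Matching upper bounds without (B), protocols that revisit users, and privacy for the source indicator alone remain open.
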